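# Gradient Coding: The Price of Giving Up Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much extra computation gradient coding needs to dispense with feedback from the master. Tandon, Lei, Dimakis and Karampatziakis showed that none is needed when every set of $s$ out of $n$ workers may straggle. Their framework also allows an arbitrary list of straggler scenarios, as arises when failures are correlated. For lists with at most $s$ stragglers per scenario, we prove that the worst-case ratio between the optimal loads without and with feedback is

$$\Theta\!\left(\frac{\ln n}{1+\ln\big((\ln n)/\lambda\big)}\right),\qquad \lambda=\ln\frac{n}{n-s},$$

for all $1\le s<n$. The ratio is bounded exactly when $s\le n^{1-\Omega(1)}$. It is $\Theta(\log n/\log\log n)$ at $s=n/2$, and it reaches $\Theta(\log n)$. For $s\le n/2$ we also find the optimal tradeoff with message length, and show that nonlinear codes do not improve it.

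## 1 Introduction

Gradient coding (Tandon et al., 2017) starts from three workers and three data partitions, with one worker for each pair of partitions. If the master learns who has finished and tells them what to send, it can assemble the full gradient whenever every partition has a surviving holder. Tandon et al. observed that this feedback can be dropped. Three fixed linear combinations of the partial gradients succeed in exactly the same situations.

Now try four partitions, as in Figure 1.

| | $W_{12}$ | $W_{13}$ | $W_{14}$ | $W_{23}$ | $W_{24}$ | $W_{34}$ |
|---|---|---|---|---|---|---|
| Computes | $g_1,g_2$ | $g_1,g_3$ | $g_1,g_4$ | $g_2,g_3$ | $g_2,g_4$ | $g_3,g_4$ |
| Survives in (a) | ✓ | | | | | ✓ |
| Survives in (b) | ✓ | ✓ | ✓ | | | |

*Figure 1: A placement on which fixed linear combinations cannot replace feedback.*

Scenario (a) forces $W_{12}$ to send a multiple of $g_1+g_2$. By symmetry, every worker must send a multiple of its plain sum. In scenario (b), the only combination that gets $g_2,g_3,g_4$ right is then $3g_1+g_2+g_3+g_4$. So no choice of one linear combination per worker handles all the scenarios that feedback handles.

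A code may, however, use a different placement. Take an even number $m$ of partitions and one worker per pair, so that the *load*, the fraction of the data on each worker, is $2/m$. Almost all workers may straggle at once, so a code that tolerates every straggler set of that size has load close to $1$. Instead, merge the partitions in pairs. Let each worker send a random combination of the gradients of the one or two merged partitions it touches. Any $\tau$ merged partitions have at least $\tau$ surviving holders, which suffices for decoding (Lemma 1). The load is $4/m$.

How large can this price be for an arbitrary list of scenarios, when the code is free to choose its placement? We answer this up to a constant factor for every $n$ and $s$. We first convert any feedback scheme into a gradient code whose load is larger by at most a logarithmic factor. We then construct lists on which no gradient code does better than this conversion. For $s\le n/2$, the lower bound extends to longer messages, coding across coordinates, and nonlinear encoders. The proofs are collected in the appendix.

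### 1.1 The Effect of the Number of Stragglers

The price passes through three regimes. In the table, $\delta\in(0,1)$ is fixed and $n$ is large.

| Stragglers per scenario | Price of giving up feedback |
|---|---|
| at most $n^{1-\delta}$ | $\Theta(1/\delta)$ |
| at most $\delta n$ | $\Theta(\log n/\log\log n)$ |
| at most $n-\sqrt n$, or unrestricted | $\Theta(\log n)$ |

In particular, if up to half the workers may straggle, a code that stays within a constant factor of the feedback load may need messages as long as $\Omega(\log n/\log\log n)$ gradients. Messages of that length always suffice. These results concern growth rates, and the constants in our proofs are large.

### 1.2 Related Work

When any $s$ workers may straggle, Tandon et al. (2017) proved that the optimal load is $(s+1)/n$. Other constructions for this threshold model are due to Raviv et al. (2018), Halbawi et al. (2018) and Charalambides et al. (2021). Ye and Abbe (2018) found its tradeoff with message length, and Jahani-Nezhad and Maddah-Ali (2021) extended that tradeoff to arbitrary placements. For a general list, these results only place the optimal load between the feedback load and $(s+1)/n$. The two differ by a factor $\Theta(\sqrt n)$ in the example above.

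Ramamoorthy et al. (2024) use feedback to exploit partly finished work. Approximate gradient codes (Charles et al., 2017; Glasgow and Wootters, 2020) lower the load by allowing error. We know of no earlier result showing that exact recovery without feedback can cost an unbounded factor in load, or that a logarithmic factor always suffices.

Several of our tools come from elsewhere.

- Wang et al. (2018) combine Hall's theorem with random coefficients to get sparse codes of full rank. Their cross code has column degree $2/\delta$ for $s=n^{1-\delta}$ and handles each fixed straggler set with high probability. It is the closest construction to ours, which must handle every scenario on a list. Expansion is used similarly in batch codes (Ishai et al., 2004).
- The feedback load is the load of a set system in the sense of Naor and Wool (1998). A gradient code is a monotone span program (Karchmer and Wigderson, 1993).
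- Lemma 4 is a greedy form of the contraction argument of Karger (1993), which Khanna et al. (2024) carried over to linear codes.
- Entropy bounds on share size (Capocelli et al., 1993) are the precedent for the last step of Theorem 4.

## 2 Preliminaries

The data is split into $k$ equal partitions with partial gradients $g_1,\dots,g_k\in\mathbb R^p$. The master wants $g_1+\dots+g_k$. A scheme chooses $k$ and must be correct for all values of the partial gradients.

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $g(T)=\sum_{j\in T}g_j$. The all-ones row vector is $\mathbf 1$. For $1\le s<n$, put

$$\lambda=\ln\frac n{n-s},\qquad x=\frac{\ln n}{\lambda},\qquad \Phi=\Phi(n,s)=\frac{\ln n}{1+\ln x}.$$

Both $\lambda$ and $\Phi$ increase with $s$. From $1/n\le\lambda\le\ln n$ and the inequality $1+\ln y\le y$, we get

$$x\ge1,\qquad \max\{1/2,\lambda\}\le\Phi\le\ln n,\qquad (ex)^{\Phi}=n. \tag{1}$$

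### 2.2 The General Setup

A *scenario* is a set $F\subseteq[n]$ of surviving workers. An *$s$-family* is a nonempty collection $\mathcal F$ of scenarios, each of size at least $n-s$. A *placement* gives worker $i$ a set $D_i\subseteq[k]$ of partitions. Its *load* is $\max_i|D_i|/k$.

**With feedback.** Call a set of workers a *transversal* if it meets every scenario. In any correct scheme, the holders of each partition form a transversal. With feedback this is also sufficient: the master assigns each partition to one surviving holder, and each survivor returns one sum. The optimal load is therefore

$$L_{\rm fb}(\mathcal F)=\min_{\mu}\max_{i\in[n]}\ \mathbb P_{U\sim\mu}(i\in U), \tag{2}$$

where $\mu$ ranges over distributions on transversals. This linear program has a rational solution, so equal partitions attain it. Since $\mathbb E|U\cap F|\ge1$, we have $L_{\rm fb}\ge1/|F|$ for each $F\in\mathcal F$.

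**Without feedback.** A *gradient code* for $\mathcal F$ is a matrix $B\in\mathbb R^{n\times k}$ whose row $b_i$ is supported on $D_i$, with

$$\mathbf 1\in\operatorname{span}\{b_i:i\in F\}\quad\text{for every }F\in\mathcal F.$$

This is the equation $AB=\mathbf 1$ of Tandon et al., with one row of $A$ per scenario. More generally, each worker may own $c$ rows and send $c$ linear combinations. Let $L_c(\mathcal F)$ be the infimum of the loads of such codes. The *price* is

$$P_c(n,s)=\max_{\mathcal F\text{ an $s$-family}}\frac{L_c(\mathcal F)}{L_{\rm fb}(\mathcal F)}\ \ge 1 .$$

We also consider *general $c$-schemes*, which have an arbitrary decoder and encoders of either of two kinds:

- Each worker sends at most $cp$ fixed linear functions of the coordinates of its partial gradients.
- The gradients lie in a finite abelian group $G$ with $|G|\ge 2$, as in fixed-point arithmetic. Each worker sends a fixed, arbitrary function of its partial gradients that takes at most $|G|^c$ values.

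**Theorem 1 (The price of no feedback).** *With absolute implied constants:*

1. *$P_1(n,s)=\Theta(\Phi(n,s))$ for all $1\le s<n$.*
2. *$P_c(n,s)=\Theta(1+\Phi(n,s)/c)$ for all $1\le s\le n/2$ and all integers $c\ge1$. This remains true if general $c$-schemes are admitted.*

Section 3 gives the construction, Theorem 2. Section 4 gives the lower bounds, Theorems 3 and 4. Together with (1), these three theorems imply Theorem 1.

## 3 Codes for Arbitrary Scenarios

Our codes recover every $g_j$, and hence the sum. This makes the choice of coefficients easy, provided the placement has the following property.

**Condition 1 (Matching).** *For every $F\in\mathcal F$ and $T\subseteq[k]$, at least $|T|/c$ workers of $F$ hold a partition in $T$.*

**Lemma 1.** *Suppose a placement satisfies Condition 1. Give worker $i$ a total of $c$ rows, with independent Gaussian entries on $D_i$ and zeros elsewhere. With probability $1$, the rows of every scenario span $\mathbb R^k$.*

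### 3.1 Random Transversal Scheme

Let $L=L_{\rm fb}(\mathcal F)$, let $\mu$ attain (2), and set

$$M=\big\lceil\max\{32,\ 64\lambda,\ 64\Phi/c\}\big\rceil .$$

Each partition is placed on $M$ transversals drawn from $\mu$, and on some uniformly random workers. The transversals protect small sets $T$, because a few survivors cannot meet all the transversals drawn for $T$. The uniform workers protect large sets $T$, which acquire more than $s+|T|$ holders. A final step removes partitions that lie on overloaded workers.

> **Algorithm 1: Placement.**
>
> **Input:** $n,s,c,\mu,L$.
>
> 1. Set $\omega=\ln(MnL)$, $k=\lceil\omega/(ML)\rceil$, $R=\lceil MnL\rceil$ and $d=\lceil45\omega\rceil$.
> 2. For each $j\in[k]$, draw $M$ transversals from $\mu$ and $R$ uniform workers, all independently. Give partition $j$ to every worker that occurs in these draws.
> 3. Delete every partition held by a worker that received more than $d$ partitions.
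> 4. Divide the data equally among the remaining partitions.

**Theorem 2.** *Every $s$-family satisfies $L_c(\mathcal F)\le92M\,L_{\rm fb}(\mathcal F)$. If $ML<1$ and some scenario has exactly $n-s$ workers, then with probability at least $2/3$, Algorithm 1 outputs a placement that satisfies Condition 1 and has load at most $92ML$.*

The algorithm only samples from $\mu$. It never reads the list of scenarios, which may be exponentially long.

## 4 Lower Bounds

Both hard families generalize Figure 1. Give each worker $i$ a *label* $V_i\subseteq[m]$, so that every *letter* in $[m]$ occurs in some label. Define

$$\mathcal F=\Big\{F\subseteq[n]:\ |F|\ge n-s,\ \ \bigcup_{i\in F}V_i=[m]\Big\}. \tag{3}$$

Using the labels as a placement gives $L_{\rm fb}(\mathcal F)\le\max_i|V_i|/m$.

A code need not follow the labels, so we must relate them to an arbitrary placement. For a set $T$ of partitions, call a worker *idle for $T$* if it holds no partition in $T$. Call a letter *blocked by $T$* if it occurs in no idle worker's label, and let $Z(T)$ be the set of blocked letters. If $T'\subseteq T$, then $Z(T')\subseteq Z(T)$.

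**Lemma 2.** *Consider any scheme without feedback for the family (3). Suppose at most $s$ workers hold a partition in $T$, and let $E$ be a set of workers whose labels cover $Z(T)$. When all gradients outside $T$ are zero, the messages of $E$ determine $g(T)$. In particular, $Z(T)\neq\emptyset$ if $T\ne\emptyset$.*

Both proofs show that a scheme of small load has many partitions whose blocked letters can be covered by few workers. This is not yet a contradiction, since the master wants only one sum. The remaining task is to show that those few workers cannot always deliver even that.

### 4.1 One Linear Combination per Worker

Here each label consists of two words from a pseudorandom list. The first words let us cover $Z(T)$ with few workers. We choose $T$ so that removing a small part of it unblocks few letters. This forces the rows to have large rank on $T$ as the second word varies. We can then pick the second words so that the chosen rows and $\mathbf 1$ are linearly independent, contrary to Lemma 2.

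**Theorem 3.** *Let $r\ge1$ and $h\ge21$ be integers with $h^{16r}\le n\le h^{32r}$ and $\lambda\ge r/h$. There is an $s$-family with*

$$L_{\rm fb}(\mathcal F)\le\frac{2}{hr^3}\qquad\text{and}\qquad L_1(\mathcal F)\ge\frac1{4480\,hr^2}.$$

*Consequently, $P_1(n,s)\ge10^{-6}\,\Phi(n,s)$ for all $1\le s<n$.*

### 4.2 Longer and Nonlinear Messages

Linear independence is not available for general schemes. Instead, we take two sets $S,S'$ of partitions that share a single partition $j$, and use

$$g_j=g(S)+g(S')-g(S\cup S').$$

If two groups of workers can deliver all three sums, then together they reveal $g_j$. So a scheme built only for sums must still transmit a constant fraction of the information in many individual gradients.

**Theorem 4.** *Let $r\ge1$ and $m\ge2r^6n/s$ be integers with $m^r\le n$. There is an $s$-family with $L_{\rm fb}(\mathcal F)\le r/m$ for which every general $c$-scheme, for every $c\ge1$, has load at least $r^2/(16cm)$.*

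*Consequently, for all $1\le s\le n/2$, there is an $s$-family on which every general $c$-scheme has load at least $\max\{1,\Phi/(224c)\}\cdot L_{\rm fb}(\mathcal F)$.*

## 5 Conclusion

Coding replaces feedback at no cost in the threshold model. For arbitrary scenarios, the worst-case cost is a factor $\Theta(\Phi(n,s))$ in load. Codes that recover every partial gradient attain this factor, so in the worst case, asking only for the sum saves at most a constant.

The leading constants remain open. So does the order for general schemes when almost all workers may straggle. At $s=n-1$ and $c=1$, our results place it between $\log n/\log\log n$ and $\log n$, and the matching $\Omega(\log n)$ bound is proved only for codes of the form $AB=\mathbf 1$.

## 6 Appendix - Proofs

### 6.1 Proof of Lemma 1

Fix $F$, and join partition $j$ to all $c$ rows of each worker in $F$ that holds it. By Condition 1, every set $T$ has at least $|T|$ neighbours. Hall's theorem gives a matching that covers all $k$ partitions. The determinant of the matched rows is a nonzero polynomial in the Gaussian entries, so it is nonzero almost surely. There are finitely many scenarios. ∎

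### 6.2 Proof of Theorem 2

If $\mathcal F=\{[n]\}$, the identity matrix has load $1/n=L$. Otherwise, since $M$ is nondecreasing in $s$, we may lower $s$ until some scenario has exactly $n-s$ workers. Then $\sigma:=(n-s)L\ge1$. If $ML\ge1$, give all the data to every worker. So assume $ML<1$, which also implies $n>32$.

We have $\omega=\ln(M\sigma)+\lambda$ and $1<\omega<\ln n$. Since $M\sigma\ge32$, we have $4\ln(M\sigma)\le M\sigma/2$. Also $4\lambda\le M\sigma/16$. Hence $4\omega\le M\sigma$, and

$$k\le\frac{2\omega}{ML}\le\frac{n-s}2. \tag{4}$$

Deleting partitions preserves Condition 1, so we check it after step 2. Consider sets $T$ of size $\tau\ge1$.

**Small sets: $\tau L<16\lambda/M$.** Put $v=\tau L/c$. Using $cM\ge64\Phi$ and $1+\ln x\le2\sqrt x$,

$$v\le\frac{\lambda}{4\Phi}=\frac{1+\ln x}{4x}\le\frac1{2\sqrt x}.$$

Thus $v\le1/2$ and $v^2\le1/(ex)$. By (1), $n^{1/c}\le v^{-2\Phi/c}\le v^{-M/32}$. By (4),

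$$\frac{ek}{\tau}=\frac{ekL}{cv}\le\frac{2e\ln n}{64\,\Phi\,v}\le\frac{1+\ln x}{v}\le v^{-2}.$$

Suppose Condition 1 fails for $T$ and some $F$. The workers of $F$ that hold a partition in $T$ form a set $Y$ with $1\le|Y|<\tau/c$. This set meets all $M\tau$ transversals drawn for $T$, because $F$ does.

There are at most $n^{\tau/c}$ candidates for $Y$. Each meets a random transversal with probability at most $|Y|L\le v$. So the probability of a failure at size $\tau$ is at most

$$\binom k\tau n^{\tau/c}v^{M\tau}\le v^{(M-M/32-2)\tau}\le2^{-29\tau}.$$

**Large sets: $\tau L\ge16\lambda/M$.** It suffices that more than $s+\tau$ workers hold a partition in $T$. Put $z=(s+\tau)/n$ and $Q=\binom n{s+\tau}$. By (4), $0<z<1$, so $Q\ge n$. Moreover,

$$\ln\frac1{1-z}=\lambda-\ln\Big(1-\frac\tau{n-s}\Big)\le\lambda+2\tau L\le\frac{M\tau L}8 .$$

Use the entropy bound for binomial coefficients, together with $z\le\ln\frac1{1-z}$ and $1-z\le\ln\frac1z$:

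$$\ln Q\le n\Big(z\ln\frac1z+(1-z)\ln\frac1{1-z}\Big)\le2n\ln\frac1z\,\ln\frac1{1-z}\le\frac{R\tau}4\ln\frac1z .$$

Hence $z^{R\tau}\le Q^{-4}$. Also $\binom k\tau\le\binom{n-s}\tau\le Q$. The probability that some $T$ of size $\tau$ has all its $R\tau$ uniform workers inside a set of size $s+\tau$ is therefore at most $Q^2z^{R\tau}\le n^{-2}$. Summing over $\tau\le n/2$ gives at most $1/64$.

**Load.** A given worker receives each partition independently, with probability at most $ML+R/n\le3ML$. Partition $j$ is deleted only if one of its holders receives at least $d$ other partitions. By (4) and $6e/45<1/e$, this has probability at most

$$3MnL\binom kd(3ML)^d\le3e^{\omega}\Big(\frac{6e\omega}d\Big)^d\le3e^{-44\omega}<\frac18 .$$

By Markov's inequality, at least $k/2$ partitions remain with probability at least $3/4$. The load is then at most $2d/k\le92\omega/k\le92ML$.

The total failure probability is at most $2^{-28}+1/64+1/4<1/3$. Lemma 1 supplies the coefficients. ∎

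### 6.3 Proof of Lemma 2

The idle workers together with $E$ number at least $n-s$, and their labels cover $[m]$. So they form a scenario. When the gradients outside $T$ vanish, the idle workers send constants and the full gradient is $g(T)$. Hence the messages of $E$ determine it. If $Z(T)$ were empty we could take $E=\emptyset$, which is impossible for nonempty $T$. ∎

### 6.4 Proof of Theorem 3

Put $m=hr^4$, $\varepsilon=h^{-3r}$ and $N=\lfloor\sqrt n\rfloor\ge h^{8r}$. We use two lemmas, proved afterwards.

**Lemma 3.** *For every integer $1\le a\le r^4$, we have $(a/m)^{\lceil a^{1/4}\rceil}\ge h^{-2r}$. Moreover, there are words $w_1,\dots,w_N\in[m]^r$ with the following properties.*

*(i) For all $A\subseteq[m]$ and $q\in[r]$, the fraction of the words whose first $q$ letters lie in $A$ is within $\varepsilon$ of $(|A|/m)^q$.*

*(ii) Every $A\subseteq[m]$ with $|A|\le r^4$ is covered by the letters of at most $\frac43|A|^{3/4}$ of the words.*

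**Lemma 4.** *Consider a nonempty finite list of vectors in $\mathbb R^T$, of rank $K$. Suppose each has at most $d$ nonzero entries, where $|T|\ge16d$. Then some $X\subseteq T$ with $|X|\le|T|/8$ contains the supports of at least a fraction $e^{-16dK/|T|}$ of the list.*

**The family.** Index $N^2$ of the workers by pairs $(u,u')\in[N]^2$. The label of $(u,u')$ is the set of letters in $w_u$ or $w_{u'}$. The remaining workers get empty labels. There are at most $2N$ of them, a fraction at most $2/N\le\varepsilon$ of all workers. By (ii), every letter occurs in a label. The family (3) has $L_{\rm fb}\le2r/m=2/(hr^3)$.

Set

$$d=35r,\qquad t=32dr^2,\qquad\lambda_0=\frac rh,\qquad\ell=\frac{\lambda_0}{4t}=\frac1{4480\,hr^2}.$$

Suppose, for a contradiction, that $B$ is a gradient code for this family with load at most $\ell$. We may take $D_i=\operatorname{supp}(b_i)$.

**Step 1: many partitions that block few letters.** Replace each column of $B$ by $t$ identical copies. This preserves correctness and load. Draw $t$ original columns independently and uniformly, and take the $\nu$-th copy of the $\nu$-th draw. This gives a set $T_0$ of $t$ distinct partitions.

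The probability that some worker holds more than $d$ of them is at most

$$n(et\ell/d)^d\le h^{32r}h^{-35r}=\varepsilon.$$

The expected fraction of workers idle for $T_0$ is at least $(1-\ell)^t\ge e^{-\lambda_0/2}$. So we can fix $T_0$ such that no worker holds more than $d$ of its partitions, and the idle fraction is at least

$$e^{-\lambda_0/2}-\varepsilon>e^{-\lambda_0}+2\varepsilon. \tag{5}$$

The inequality holds because $e^{-\lambda_0/2}-e^{-\lambda_0}\ge\frac{\lambda_0}2e^{-\lambda_0}\ge e^{-r}/(2h)>3\varepsilon$.

Since $\lambda_0\le\lambda$, at least $n-s$ workers are idle for $T_0$. So Lemma 2 applies to every subset of $T_0$.

The first word of an idle worker avoids $Z(T_0)$. By (i), and allowing for the empty labels, the idle fraction is at most $e^{-r|Z(T_0)|/m}+2\varepsilon$. Comparison with (5) gives $|Z(T_0)|<m/h=r^4$.

**Step 2: a subset whose letters stay blocked.** Choose a nonempty $T\subseteq T_0$ that minimizes $|Z(T)|/|T|^2$. Write $Z=Z(T)$ and $a=|Z|$. By Lemma 2 and Step 1, $1\le a\le r^4$. Comparing $T$ with $T_0$ gives

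$$|T|\ge t\sqrt a/r^2=32d\sqrt a. \tag{6}$$

For $X\subseteq T$ with $|X|\le|T|/8$, comparing $T$ with $T\setminus X$ gives $|Z(T\setminus X)|\ge(7/8)^2a$. Since $Z(T\setminus X)\subseteq Z$,

$$|Z\setminus Z(T\setminus X)|\le a/4. \tag{7}$$

From now on, all rows are restricted to the coordinates in $T$.

**Step 3: varying the second word gives large rank.** Put $q=\lceil a^{1/4}\rceil\le r$ and $\pi=(a/m)^q$. Lemma 3 gives $\varepsilon/\pi\le h^{-r}\le21^{-q}$. Let $J$ be the set of indices $u'$ such that the first $q$ letters of $w_{u'}$ lie in $Z$. By (i), $|J|\ge(\pi-\varepsilon)N>0$.

Fix any $u\in[N]$, and let $K$ be the rank of the list $(b_{(u,u')})_{u'\in J}$. By (6), Lemma 4 applies to this list. Let $X$ be the set it provides.

If $b_{(u,u')}$ is supported in $X$, then worker $(u,u')$ is idle for $T\setminus X$. The first $q$ letters of $w_{u'}$ then lie in $Z\setminus Z(T\setminus X)$. By (7) and (i),

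$$e^{-16dK/|T|}\le\frac{4^{-q}\pi+\varepsilon}{\pi-\varepsilon}\le\frac{21}{20}\big(4^{-q}+21^{-q}\big)\le\Big(\frac5{16}\Big)^q<e^{-q}.$$

With (6), this shows that for every $u$,

$$\operatorname{rank}\{b_{(u,u')}:u'\in J\}>\frac{q|T|}{16d}\ge2a^{3/4}. \tag{8}$$

**Step 4: a scenario that cannot be decoded.** By (ii), some words $w_{u_1},\dots,w_{u_y}$ with $y\le\frac43a^{3/4}$ cover $Z$. Choose $u'_1,\dots,u'_y$ in turn so that

$$\mathbf 1,\ b_{(u_1,u_1')},\ \dots,\ b_{(u_y,u_y')}$$

are linearly independent. This is possible by (8), because the span to be avoided at each choice has dimension at most $y$.

The labels of these $y$ workers cover $Z(T)$, but their rows do not span $\mathbf 1$. So their messages do not determine $g(T)$, contradicting Lemma 2. Hence $L_1(\mathcal F)\ge\ell$.

**The consequence.** Given $n$ and $s$, take $h=\lceil21x\rceil$ and $r=\lfloor\ln n/(16\ln h)\rfloor$. Since $\ln h\le\ln(22x)\le3.1(1+\ln x)$, we have $\ln n/(16\ln h)\ge\Phi/50$.

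If $r=0$, then $\Phi<50$ and the bound $P_1\ge1$ suffices. Otherwise $r\ge\Phi/100$, $h^{16r}\le n\le h^{32r}$, and $r/h\le(\ln n)/x=\lambda$. Therefore $P_1\ge r/8960\ge10^{-6}\Phi$. ∎

#### 6.4.1 Proof of Lemma 3

Let $q=\lceil a^{1/4}\rceil$ and $\xi=a^{1/4}/r\in[1/r,1]$. Then $a/m=\xi^4/h$ and $q\le\min\{r,r\xi+1\}$. Using $\xi^\xi\ge e^{-1/e}$, $r\le e^{r/e}$ and $e^{8/e}<21$,

$$(a/m)^q\ge h^{-r}\xi^{4r\xi}\,r^{-4}\ge h^{-r}e^{-8r/e}\ge h^{-2r}.$$

Draw $N$ independent uniform words. For each $A\subseteq[m]$ and $q\in[r]$, consider two properties of a word: its first $q$ letters lie in $A$, and its first $q$ letters are distinct elements of $A$.

We have $N\varepsilon^2\ge h^{2r}\ge m$. By Hoeffding's inequality, the frequency of a given property differs from its probability by more than $\varepsilon$ with probability at most $2e^{-2m}$. There are $2r2^m$ properties, and $4r2^me^{-2m}<1$. So we can fix words for which all the frequencies are within $\varepsilon$. This gives (i).

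For (ii), let $1\le a=|A|\le r^4$ and $q=\lceil a^{1/4}\rceil$. Then $a\ge(q-1)^4+1\ge q(q-1)$, so $q$ uniform elements of $A$ are distinct with probability at least $1/2$. The second property therefore has probability at least $h^{-2r}/2>\varepsilon$. Hence some word contains at least $a^{1/4}$ letters of $A$.

Remove the letters of this word from $A$, and repeat. By concavity, each step lowers $|A|^{3/4}$ by at least $\frac34|A|^{-1/4}|A|^{1/4}=\frac34$. The process ends within $\frac43a^{3/4}$ steps. ∎

#### 6.4.2 Proof of Lemma 4

Let $X$ be the union of the supports of the vectors currently on the list. While $|X|>|T|/8$, pick the coordinate of $X$ that lies in the fewest supports, and delete all vectors that are nonzero there.

By averaging, a step deletes at most a fraction $8d/|T|\le1/2$ of the current list. It also lowers the rank, since the chosen coordinate vanishes on the new span but not on the old one. So there are at most $K$ steps, and the fraction that remains is at least $(1-8d/|T|)^K\ge e^{-16dK/|T|}$. ∎

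### 6.5 Proof of Theorem 4

Assign one worker to each word in $[m]^r$, labelled by the letters of that word. Give any other workers empty labels. The family (3) has $L_{\rm fb}\le r/m$. Suppose, for a contradiction, that a general $c$-scheme has load at most $\ell=r^2/(16cm)$. Note that $\ell\le1/32$.

**Step 1: light partitions.** Write $Z_j=Z(\{j\})$. Every worker whose label meets $Z_j$ holds $j$. So the average over $j$ of $1-(1-|Z_j|/m)^r$ is at most $\ell$.

Call $j$ *light* if this quantity is at most $2\ell$. At least half the partitions are light. For a light $j$, we have $e^{-r|Z_j|/m}\ge1-2\ell\ge e^{-4\ell}$, so

$$|Z_j|\le4\ell m/r=r/(4c).$$

A fixed worker holds a uniformly random light partition with probability at most $2\ell$. Every partition has a holder, so each particular light partition is also drawn with probability at most $2\ell$.

For an $r$-tuple $S$ of light partitions, the set $\bigcup_{j\in S}Z_j$ has at most $r\lfloor r/(4c)\rfloor$ letters. Any $r$ letters lie in a common label. So we can fix a set $E(S)$ of at most $r/(4c)$ workers whose labels cover this union.

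**Step 2: two overlapping tuples.** Fix a position $a\in[r]$. Using $2r-1$ independent uniform draws of light partitions, form two $r$-tuples $S,S'$ that share the draw in position $a$. Call the pair *good* if the following hold.

1. The draws are distinct.
2. No worker of $E(S)$ holds an entry of $S'$ outside position $a$, and likewise with $S$ and $S'$ exchanged.
3. At most $s$ workers hold any of the draws.
4. $Z(T)=\bigcup_{j\in T}Z_j$ for every set $T$ of drawn partitions.

Property 1 fails with probability at most $4r^2\ell$. Property 2 fails with probability at most $2\cdot\frac r4\cdot r\cdot2\ell=r^2\ell$, since $E(S)$ is independent of the other entries of $S'$. Property 3 fails with probability at most $4r\ell n/s$, by Markov's inequality.

For property 4, fix a letter $v$ and a worker $i_0$ whose label contains it. For each $j$ with $v\notin Z_j$, fix a worker $i(j)$ whose label contains $v$ and who does not hold $j$.

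Suppose $v\in Z(T)\setminus\bigcup_{j\in T}Z_j$. Then $i_0$ holds some draw $j$ with $v\notin Z_j$, and $i(j)$ holds a different draw. A given ordered pair of draws does this with probability at most $(2\ell)^2$. Summing over pairs and letters, property 4 fails with probability at most $16mr^2\ell^2\le r^4\ell$.

The four probabilities sum to at most $10r^4\ell n/s\le5/16$. So the pair is good with probability greater than $1/2$.

**Step 3: counting information.** For schemes over a group $G$, take the gradients independent and uniform, and let $H$ be entropy in units of $\log|G|$. For real linear schemes, let $H$ of a collection of linear functions be its rank divided by $p$. Define conditional entropy and mutual information $I$ from $H$ by the usual formulas. We use only monotonicity, submodularity, and additivity over disjoint sets of gradients, which hold in both cases.

For a tuple $S$ with distinct entries, let $Y_S$ be the messages that $E(S)$ sends when the gradients outside $S$ are replaced by zero. Put $\varphi_a(S)=I(g_{S_a};Y_S)$, where $S_a$ is the entry in position $a$. For other tuples, put $\varphi_a(S)=0$. Independence of the gradients gives $\sum_a I(g_{S_a};Y_S)\le H(Y_S)$ when the entries are distinct. So for every $S$,

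$$\sum_{a=1}^r\varphi_a(S)\le c\,|E(S)|\le r/4. \tag{9}$$

Now let $(S,S')$ be good, with common entry $j$. By Lemma 2 and properties 3 and 4, $Y_S$ determines $g(S)$ and $Y_{S'}$ determines $g(S')$.

By property 2, $(Y_S,Y_{S'})$ is also what $E(S)\cup E(S')$ sends when only the gradients outside $S\cup S'$ are replaced by zero. These workers cover $Z(S\cup S')$, so their messages determine $g(S\cup S')$. They therefore determine $g_j=g(S)+g(S')-g(S\cup S')$.

Given $g_j$, the messages $Y_S$ and $Y_{S'}$ depend on disjoint sets of gradients. Hence

$$1=I(g_j;Y_S,Y_{S'})=H(Y_S,Y_{S'})-H(Y_S\mid g_j)-H(Y_{S'}\mid g_j)\le\varphi_a(S)+\varphi_a(S').$$

Both $S$ and $S'$ are uniform tuples of light partitions, and $\varphi_a\ge0$. Step 2 thus gives $\mathbb E\,\varphi_a(S)>1/4$ for every $a$. Summing over $a$ contradicts (9).

**The consequence.** Let $s\le n/2$. Then $\lambda\le2s/n$ and $\lambda<1$. So $\ln n\le x$ and $n/s\le2x/\ln n\le3x$. Take $r=\lfloor\Phi/7\rfloor\le x$.

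Every scheme has load at least $L_{\rm fb}$, which settles the case $r=0$. Otherwise take $m=\lceil2r^6n/s\rceil\le7x^7\le(ex)^7$. By (1), $m^r\le n$. The ratio of the loads is at least $r/(16c)\ge\Phi/(224c)$. ∎
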